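# Exact Topology Conditions for Agreement in Peer-to-Peer Federated Learning With Magnitude Pruning and Residual Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—In peer-to-peer (P2P) federated learning with adaptive pruning, each worker trains and sends only the largest-magnitude part of its own model. We study the version in which a receiver fills the missing positions from its own model, and ask which networks keep the workers in agreement. Agreement means that the time-averaged mismatch between sub-models is $O(\rho+1/K)$ after $K$ rounds with local updates of size $\rho$. We answer the question exactly for bounded models, symmetric mixing weights, and a fixed connected topology with fixed pruning ratios. If individual weights are pruned and the workers agree on their signs, agreement is guaranteed if and only if the least-pruned workers form a connected dominating set. If whole filters are pruned, it is guaranteed if and only if the network is complete or the unpruned workers form such a set. In the first setting, the constant in the bound is polynomial in the network size for equal ratios, but can be exponential with two distinct ratios. Without sign agreement, aggregation alone can oscillate forever on a fixed tree, from an open set of initial models.**

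***Index Terms*—Consensus, connected dominating set, decentralized federated learning, magnitude pruning.**

## I. Introduction

Model pruning lets devices of unequal capability take part in federated learning (FL). In the FedMP framework of Jiang et al. [1], a server ranks filters by $\ell_1$-norm, gives each worker a sub-model of suitable size, and restores the pruned parameters from a stored residual before averaging. Its extension, P2P-FedMP, has no server. Every worker ranks its own filters and exchanges the survivors with its neighbors. Slow links are deleted as long as the topology stays connected, on the grounds that connectivity suffices for decentralized training [2].

However, three features separate this procedure from ordinary gossip. (1) *Private Rankings.* Two workers may keep different filters even when their pruning ratios are equal. (2) *One-Way Influence.* A worker receives filters that it does not send, so the network average is not preserved. (3) *Feedback.* Averaging changes the norms, and the norms decide what is averaged next.

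Earlier analyses do not cover this combination. The theory in [2] uses doubly stochastic mixing. Top-$k$ selective gossip [3], [4] has state-dependent masks, but both ends of a link exchange the same coordinates. Silent-agent opinion models [5] have one-way influence, but only one scalar per agent.

In this article, we ask *which topologies and pruning ratios keep the sub-models close to prunings of one common model*. To our knowledge, this question has not been studied. Our contributions, all for bounded models and symmetric mixing weights, are as follows:

- We characterize the fixed designs that guarantee agreement, both for sign-coherent weight pruning and for filter pruning. Every other design can split permanently, starting from a common model, under gradient descent on quadratic losses with an arbitrarily small learning rate.
- For sign-coherent weight pruning, we find the unique largest assignment of sub-model sizes that respects device limits and guarantees agreement. We also prove an exponential separation between equal and unequal ratios.
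- We show that sign-coherent neighbors agree on the weights they both retain, on every topology. With mixed signs this fails on a tree of 16 workers, where the models need not converge even without training.

Section II sets up the model. Section III gives the conditions for agreement, and Section IV applies them to pruning ratios. Section V treats arbitrary topologies. Sections VI–VIII contain the discussion, related work and conclusion. All longer proofs are in the appendices.

## II. Background and Motivation

### A. Pruned Peer-to-Peer Training

There are $N\ge2$ workers on a connected undirected graph $\mathcal G$, and $n\sim m$ denotes a link. The mixing matrix $W=[w_{nm}]$ is symmetric and stochastic. Its entries are at least $\eta>0$ on links and on the diagonal, and zero elsewhere. Hence $\eta\le1/2$.

We consider one layer with $d$ prunable *units*. Worker $n$ stores unit $j$ as $x_{n,j}^k\in\mathbb R^q$ in round $k$. The case $q=1$ is *weight pruning*, and $q\ge2$ is *filter pruning*. A pruning ratio $\alpha_n$ gives the *budget* $s_n=(1-\alpha_n)d\in\{1,\dots,d\}$. A round has three phases.

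① *Pruning:* Worker $n$ retains the set $S_n^k$ of its $s_n$ units of largest $\ell_1$-norm, with ties going to the smaller index. Its *threshold* $\theta_n^k$ is the smallest retained norm.

② *Local training:* Each retained unit moves by at most $\rho$ in $\ell_1$-norm, by any rule. Pruned units are stored unchanged. The result is $\tilde x_n^k$.

③ *Aggregation:* Each worker sends its retained units to its neighbors. The receiver completes every message from its own model and averages:

$$x_{n,j}^{k+1}=\tilde x_{n,j}^k+\sum_{m\sim n:\ j\in S_m^k}w_{nm}\big(\tilde x_{m,j}^k-\tilde x_{n,j}^k\big).\tag{1}$$

Jiang et al. give no formula for P2P aggregation. Rule (1) is their residual recovery, applied with the only residual available to the receiver.

### B. Measuring Agreement

Sub-models of different sizes cannot be equal. We therefore use the *mismatch*

$$E^k=\max_{n,m}\ \max_{j\in S_m^k}\begin{cases}\|x_{m,j}^k-x_{n,j}^k\|_1,& j\in S_n^k,\\ \big(\|x_{m,j}^k\|_1-\theta_n^k\big)_+,& j\notin S_n^k.\end{cases}$$

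It vanishes exactly when all sub-models are magnitude prunings of one model, up to tie-breaking. To obtain that model, give each retained unit its common value and set the other units to zero.

*Definition 1.* A design $(\mathcal G,W,s_1,\dots,s_N)$ *guarantees agreement* for a class of runs if there is a constant $C$ such that

$$\frac1K\sum_{k=0}^{K-1}E^k\le C\Big(\rho+\frac BK\Big)\tag{2}$$

for all $K,\rho,B$ and every run in the class whose units have norm at most $B$ through round $K$.

With bounded gradients and a fixed number of local steps, $\rho$ is proportional to the learning rate. Unpruned gossip satisfies (2) on every connected graph.

### C. Why Connectivity Is Not Enough

Take a path of three workers with budgets $1,1,2$, link weights $1/3$, no training, and models
$$(9,6),\qquad(5,6),\qquad(1,6).$$
The middle worker receives the first weight as $9$ and as $1$. It holds their average $5$, which is below its threshold $6$, so it never passes that weight on. This state is a fixed point with $E^k=8$.

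Here the workers with budget at least $r$ form a connected subgraph for every $r$. The obstacle therefore comes from the private rankings, and would not arise with one ranking fixed in advance.

## III. Conditions for Agreement

Let $s=\max_ns_n$. We call $\mathcal D=\{n:s_n=s\}$ the *backbone*. A set of workers is a *connected dominating set* (CDS) if it induces a nonempty connected subgraph and every other worker has a neighbor in it.

### A. Weight Pruning

*Assumption 1 (Sign coherence).* We have $q=1$, and there are signs $\sigma_j$ with $\sigma_jx_{n,j}^k\ge0$ for all $n,j,k$.

The assumption holds if the workers start from a common model and all thresholds stay at least $\rho$. In that case no retained weight can cross zero, and averaging preserves signs. After flipping signs, we may take all entries to be nonnegative.

*Theorem 1.* A design guarantees agreement for runs satisfying Assumption 1 if and only if its backbone is a CDS. More precisely:

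1) If the backbone is a CDS, then (2) holds with $C=46N^2d\,\eta^{-2N-1}$.
2) Otherwise, there are strongly convex quadratic losses and a common initial model with the following property. For every learning rate $\gamma\in(0,1]$, one gradient step per round gives a sign-coherent run with $\rho=\gamma$, $B=2$ and $\liminf_kE^k\ge1/2$.

Part 1 also holds when links, mixing weights and budgets vary between rounds, under three conditions. The top budget $s$ and the bound $\eta$ are constant, each round's backbone is a CDS of that round's graph, and either the graph or the backbone is constant.

Appendix A proves part 1 with this extension, and Appendix B proves part 2.

The idea behind part 1 is that a backbone worker can decline to forward a large weight only if its threshold is high. It then sends $s$ large weights, which raises its neighbors' thresholds. A worker with a smaller budget can block a weight without having this effect.

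### B. Filter Pruning

Averaging two filters can give a filter of smaller norm than either, even when both are far from zero. This leads to a much stricter condition.

*Theorem 2.* Let $q\ge2$. A design guarantees agreement for all runs if and only if $\mathcal G$ is complete or the workers with $s_n=d$ form a CDS. In the two cases, one can take $C=2d/\eta$ and $C=4N\eta^{-N}$, respectively.

In every other design, there are strongly convex quadratic losses and a common initial model for which every learning rate $\gamma\in(0,1]$ gives a run with $\rho=\gamma$, $B=2$ and $\liminf_kE^k\ge1/2$.

Appendix B contains the proof. In particular, if every worker prunes at least one filter, deleting a single link from the complete graph removes the guarantee.

## IV. Pruning Ratio Decision

### A. The Largest Admissible Sub-Models

Theorem 1 has two immediate consequences for sign-coherent weight pruning. The first is that fully individualized ratios bring back a server.

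*Corollary 1.* Under Assumption 1, a design with pairwise distinct budgets guarantees agreement if and only if the least-pruned worker is adjacent to all other workers.

The second is that capping the strongest workers restores the guarantee.

*Corollary 2.* Fix $\mathcal G$ and $W$, and suppose worker $n$ can afford any budget up to $\bar s_n\ge1$. Let $s^*$ be the largest $r$ for which $\{n:\bar s_n\ge r\}$ is a CDS. Under Assumption 1, the budgets $s_n=\min(\bar s_n,s^*)$ guarantee agreement. They are coordinatewise largest among all affordable budgets that do so.

*Proof.* Their backbone is $\{n:\bar s_n\ge s^*\}$, which is a CDS. Any other valid choice with top budget $s$ has its backbone inside $\{n:\bar s_n\ge s\}$. A superset of a CDS is a CDS, so $s\le s^*$. ∎

### B. The Cost of Unequal Ratios

The constant in Theorem 1 is exponential in $N$. The next result shows that this cannot be avoided in general, and that unequal ratios are the cause.

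*Theorem 3.* Consider runs satisfying Assumption 1.

1) If all budgets are equal, (2) holds on every connected graph with $C=2N^3d^2/\eta$.
2) For every $N=12L$ with integer $L\ge2$, there is a design with $d=3$, budgets in $\{1,2\}$, $\eta=1/200$ and a CDS backbone for which (2) requires $C\ge2^{N/12-1}$.

Appendices C and D prove the two parts.

## V. Extension to Arbitrary Topologies

### A. Agreement on Shared Weights

Part of the agreement survives without a CDS. For $q=1$, define
$$R^k=\max_{n\sim m}\ \max_{j\in S_n^k\cap S_m^k}|x_{n,j}^k-x_{m,j}^k|,$$
where an empty maximum is zero.

*Theorem 4.* Let Assumption 1 hold, let the budgets be fixed, and put $M=\sum_ns_n$. Suppose all entries have magnitude at most $B$. On any sequence of graphs, connected or not, with mixing matrices as in Section II,
$$\frac1K\sum_{k=0}^{K-1}R^k\le\frac{2M^2}{\eta}\Big(\rho+\frac BK\Big).$$
If $\rho=0$, the sum of the $\ell_1$-norms of all sub-models is nondecreasing.

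The proof, in Appendix C, follows the retained values and ignores which units they belong to. These values undergo a doubly stochastic averaging, after which re-pruning can only replace them by larger ones.

*Corollary 3.* Suppose Assumption 1 holds, $\rho=0$, the graph is fixed and connected, and the budgets are equal. Then the $\ell_1$-norms of the sub-models converge to a common limit, which is at least their initial average.

*Proof.* Theorem 3 gives $E^k\to0$. Any two sub-model norms differ by at most $sE^k$. Their sum is bounded and nondecreasing by Theorem 4. ∎

Thus the agreed sub-model need not resemble the average model. If $d=N$, $s=1$, and worker $n$ starts from the $n$th unit vector, the limiting norm is $1$. Every entry of the average model is $1/N$.

### B. Perpetual Oscillation With Mixed Signs

*Theorem 5.* Let $q=1$, $d=3$, $\rho=0$, and let all budgets equal $1$. There is a tree on 16 workers with the following property. For every common link weight $w\in(0,1/7]$, there is a nonempty open set of initial states from which the models do not converge. Moreover, $R^k\ge9$ in at least $\lfloor c\sqrt K\rfloor$ of the first $K$ rounds, where $c>0$ depends only on $w$.

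Appendix E gives the construction. It shows that sign coherence cannot be dropped from Theorem 1, Theorem 3(1) or Theorem 4.

The same behavior occurs for filters. Replacing each weight $x$ by the filter $(1,\varepsilon x)$ preserves all rankings, and gives non-convergent runs arbitrarily close to a common model.

## VI. Discussion

Our results concern agreement, and do not bound the training loss. The necessity statements are worst-case statements about fixed designs, so a particular task may behave well without a CDS. The counterexamples in Theorems 1 and 2 start from tied norms, but the unit that splits is involved in a tie only in round 0.

We treat one layer and ignore the removal of dependent channels in the next layer. Filling missing positions with zeros would give a different system, which we do not analyze. We also leave open the exact condition when ratios and links both vary freely.

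## VII. Related Work

### A. Decentralized Learning With Partial Models

P2P-FedMP [1] is evaluated experimentally, and its convergence theorem concerns the server version. Tian et al. [6] avoid private rankings by fixing one channel order before training. DisPFL [7] averages personalized sparse models where their masks overlap. Compressed gossip [8] and SPICE [9] sparsify differences or accumulators while workers train full models. Here the sub-model that is trained is also the message.

### B. State-Dependent Averaging

The closest positive results concern top-$k$ selective gossip, introduced by Üstebay and Rabbat [3]. Touri et al. [4] proved its convergence for arbitrary pair schedules and left rates open. In that protocol, a pair averages the union of its top-$k$ sets, so every coordinate is mixed doubly stochastically and connectivity suffices. Our bounds allow one-way messages, unequal budgets and persistent local updates. Theorem 5 shows that unconditional convergence does not extend to (1).

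The closest negative results are those of Aranda et al. [5]. Their memoryless update is (1) for one scalar, with silence determined by a local majority rule. They prove consensus on cliques of at least three agents and exhibit a silent bridge that prevents consensus. That mechanism also underlies our splitting examples. We add an exact characterization for magnitude rankings, where many incomplete graphs do guarantee agreement.

Directed averaging can fail to converge under prescribed schedules [10] or general state-dependent rules [11]. In Theorem 5, magnitude pruning alone generates such a schedule on a fixed undirected tree.

Our proofs borrow the spreading argument for rooted graphs [12], sorted partial sums as monotone quantities [13], and standard facts about majorization [14].

## VIII. Conclusion

We determined which fixed P2P designs guarantee agreement under magnitude pruning with residual recovery. Sign-coherent weight pruning needs a connected dominating set of least-pruned workers. Filter pruning needs a complete graph or a connected dominating set of unpruned workers. Topology selection for such systems should therefore take the pruning ratios into account, in addition to checking connectivity.

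## Appendix A: Proof of Theorem 1, Part 1

We use the following consequence of (1) throughout the appendices. The unit $x_{n,j}^{k+1}$ is within $\rho$ of a convex combination of $x_{n,j}^k$ and the copies $x_{m,j}^k$ of those neighbors that retain $j$. Each coefficient is at least $\eta$.

Take all entries in $[0,B]$. Then
$$E^k=\max_{m,n}\ \max_{j\in S_m^k}\big(x_{m,j}^k-\max(x_{n,j}^k,\theta_n^k)\big).\tag{3}$$

*Step 1: Almost monotone quantities.* Let $y_n^k$ be the $s$th largest entry of $x_n^k$, and define
$$\phi^k=\min_ny_n^k,\qquad\mu_j^k=\min_nx_{n,j}^k,\qquad c_{n,j}^k=\min(x_{n,j}^k,\phi^k).$$
Every retained entry is at least $\phi^k$, so $x_{n,j}^{k+1}\ge c_{n,j}^k-\rho$. Applying this to each worker's $s$ largest entries gives $\phi^{k+1}\ge\phi^k-\rho$. It follows that $c_{n,j}^{k+1}\ge c_{n,j}^k-\rho$. Also $\mu_j^{k+1}\ge\mu_j^k-\rho$.

There are at most $2Nd$ such sequences, and each has total variation at most $B+2\rho K$. For $k\le K-2N$, let $\delta_k$ be $\rho$ plus the sum of their total variations over the window $[k,k+2N]$. Then
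$$\sum_k\delta_k\le\rho K+4N^2d(B+2\rho K)\le9N^2d(B+\rho K).\tag{4}$$
Fix $k$ and write $\delta=\delta_k$. We show that $E^k\le5\eta^{-2N-1}\delta$.

*Step 2: Receivers are not far behind.* Suppose $n$ receives unit $j$ in a round $t\in[k,k+2N)$, and $x:=x_{n,j}^t<\phi^t$. Both $x_{n,j}^{t+1}$ and $\phi^{t+1}$ are at least $x+\eta(\phi^t-x)-\rho$. Thus $c_{n,j}$ rises by at least $\eta(\phi^t-x)-\rho$, which forces $\phi^t-x\le\delta/\eta$.

Consequently, every sender's copy and every receiver's copy in these rounds is at least $\ell:=\phi^k-2\delta/\eta$. Put $\lambda_j=\max(\ell,\mu_j^k-\delta)$. For $\lambda\in\{\ell,\lambda_j\}$, we obtain
$$x_{n,j}^{t+1}-\lambda\ge\eta(x_{m,j}^t-\lambda)-\delta\tag{5}$$
in two cases: when $m$ is a neighbor of $n$ that retains $j$, and when $m=n$ and $x_{n,j}^t\ge\lambda$. In both cases, every term of the convex combination is at least $\lambda$.

*Step 3: Spreading.* Fix a worker $a$ and a starting round $t_0$. Let $I_1$ consist of $a$ and its neighbors in round $t_0$. Let $I_{i+1}$ consist of $I_i$ and all neighbors of its backbone members in round $t_0+i$.

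The set $I_1$ meets the backbone in every round, because the backbone is dominating and either it or the graph is constant. If $I_i$ contains the backbone, then $I_{i+1}$ contains everyone. Otherwise, connectivity of the backbone adds a worker. Hence $I_N$ contains all workers.

We will also use that, since $\eta\le1/2$, applying $f\mapsto\eta f-\delta$ to a number $F$ a total of $i$ times gives at least $\eta^iF-2\delta$.

*Step 4: Backbone thresholds are low.* Let $a$ be in the backbone in a round $t_0\in[k,k+N]$. Applying (5) to the $s$ largest entries of $m$ gives
$$y_n^{t+1}-\ell\ge\eta(y_m^t-\ell)-\delta$$
whenever $m=n$ or $m$ is a backbone neighbor of $n$. By Step 3,
$$\eta^N(\theta_a^{t_0}-\ell)-2\delta\le\phi^{t_0+N}-\ell\le\delta+2\delta/\eta.$$
Therefore $\theta_a^{t_0}\le\ell+\kappa$, where $\kappa=4\eta^{-N-1}\delta$.

*Step 5: Large weights reach everyone.* Let any worker $a$ retain $j$ in round $k$, and put $F=x_{a,j}^k-\lambda_j$. Suppose that $\eta^NF-2\delta>\kappa$. Start Step 3 from $a$ at $t_0=k$. We claim that for $1\le i\le N$, every $n\in I_i$ satisfies
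$$x_{n,j}^{k+i}\ge\lambda_j+\eta^iF-2\delta>\lambda_j+\kappa.$$
The case $i=1$ follows from (5). If the claim holds for $i$, Step 4 shows that every backbone member of $I_i$ retains $j$. Then (5) gives the claim for $i+1$.

It follows that $\mu_j^{k+N}>\lambda_j+\kappa\ge\mu_j^k+\delta$, contradicting the definition of $\delta$. Hence $F\le\eta^{-N}(\kappa+2\delta)\le5\eta^{-2N-1}\delta$.

Every worker satisfies $\max(x_{n,j}^k,\theta_n^k)\ge\lambda_j$, so (3) gives $E^k\le5\eta^{-2N-1}\delta$. Sum over $k$ using (4), and bound the remaining fewer than $2N$ terms by $B$ each. This gives the stated constant. ∎

## Appendix B: Proofs of Theorem 2 and Theorem 1, Part 2

### A. Sufficiency in Theorem 2

Let $\Delta_j^k=\max_{n,m}\|x_{n,j}^k-x_{m,j}^k\|_1\le2B$. Then $E^k$ is at most the largest $\Delta_j^k$ among units that someone retains.

Suppose $\mathcal G$ is complete. If some worker retains $j$, every worker gives that copy weight at least $\eta$, so $\Delta_j^{k+1}\le(1-\eta)\Delta_j^k+2\rho$. Otherwise $\Delta_j$ is unchanged. Summing over the rounds in which $j$ is retained, and then over $j$, gives $\sum_kE^k\le2d(B+\rho K)/\eta$.

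Suppose the unpruned workers form a CDS, and fix one of them. After $N$ rounds, its copy of each unit has weight at least $\eta^N$ at every worker. Thus $\Delta^k=\max_j\Delta_j^k$ satisfies $\Delta^{k+N}\le(1-\eta^N)\Delta^k+2N\rho$. Summing over $k\le K-N$, and bounding the remaining terms by $2B$ each, gives $C=4N\eta^{-N}$.

### B. A Splitting Construction

Suppose the workers are partitioned into nonempty sets $A,Z,A'$. There is no link between $A$ and $A'$, and every worker in $Z$ has a neighbor in $A$.

Start all workers from a model $o$, and use the losses $F_n(x)=\frac12\|x-c_n\|_2^2$. Here $c_n=o$, except that its first unit is $o_1+p$ on $A$ and $o_1+p'$ on $A'$. Each worker takes one gradient step per round on its retained units. Units other than the first never change.

Put $r_k=1-(1-\gamma)^k$ for $k\ge1$. Suppose everyone retains unit 1 in round 0, and exactly $A\cup A'$ retains it in rounds $1,\dots,k-1$. Then
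$$x_{n,1}^k=o_1+a_np+b_np',\qquad a_n,b_n\ge0,\quad a_n+b_n\le r_k,$$
and the coefficients satisfy:

- On $A$, $b_n=0$ and $a_n\ge\eta r_k$. On $A'$, $a_n=0$ and $b_n\ge\eta r_k$.
- On $Z$, $a_n\ge\eta^2r_k$. If $n\in Z$ has a neighbor in $A'$, then also $b_n\ge\eta^2r_k$.

For $k=1$, training gives coefficient $\gamma$ on $A$ and $A'$ and zero on $Z$, and averaging gives the claim. In later rounds, training on $A$ maps $a_n$ to $(1-\gamma)a_n+\gamma\in[\eta r_{k+1},r_{k+1}]$, and $A$ averages only within itself. The same holds for $b_n$ on $A'$. A worker in $Z$ gives weight at least $\eta$ to each copy it receives. This proves the claim by induction.

If the retention pattern persists, unit 1 converges to $o_1+p$ on $A$ and to $o_1+p'$ on $A'$. Then $\liminf_kE^k\ge\|p-p'\|_1$. We now verify persistence in two cases. In both, tie-breaking makes everyone retain unit 1 in round 0, and $\rho=\gamma$ and $B=2$ are valid bounds.

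### C. The Backbone Is Not a CDS

Let $A$ be a component of the backbone, $Z$ its set of outside neighbors, and $A'$ the rest. The set $A'$ is nonempty, since otherwise the backbone would equal $A$ and be dominating. Workers in $Z$ have budget at most $s-1$.

Take $q=1$ and $o_1=\dots=o_s=1$, with all other units zero. Let $p=-1/2$ and $p'=\eta^2/4$. Then:

- On $A$, unit 1 is positive and the budget is $s$, so it is retained.
- On $A'$, unit 1 exceeds $1$, so it is retained.
- On $Z$, unit 1 is at most $1-\eta^2r_k/2+\eta^2r_k/4<1$. It ranks below units $2,\dots,s$, so it is pruned.

The pattern persists, and all entries are nonnegative. This proves Theorem 1(2). Padding the units with zeros proves necessity in Theorem 2 when $s=d$.

### D. Filters, With $s<d$ and $\mathcal G$ Incomplete

Choose a worker $n_0$ that has a non-neighbor. Let $A'$ be a component of the graph left after deleting $n_0$ and its neighbors. Let $Z$ be the set of outside neighbors of $A'$, and let $A$ be the rest. Every worker in $Z$ is adjacent both to $A'$ and to $n_0\in A$.

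Set every unit of $o$ to $(1,0)$, and take $p=\frac12(\eta^2-1,1)$ and $p'=\frac12(\eta^2-1,-1)$. Pad with zeros if $q>2$. For $a,b\ge0$ with $a+b\le1$,
$$\|o_1+ap+bp'\|_1=1+\tfrac12\eta^2(a+b)-\min(a,b).$$
This exceeds $1$ on $A\cup A'$, so unit 1 is retained there. On $Z$ it is at most $1-\eta^2r_k/2<1$, so unit 1 ranks last and is pruned. Finally, $\|p-p'\|_1=1$. ∎

## Appendix C: Proofs of Theorem 4 and Theorem 3, Part 1

For $y\in\mathbb R^M$, let $L_i(y)$ be the sum of its $i$ smallest entries. Put $\Lambda(y)=\sum_{i=1}^ML_i(y)$.

*Lemma 1.* Let $P$ be row-stochastic, and let $y^+\ge Py-\rho$ entrywise. Suppose that
$$\sum_{a,b}P_{ab}f(y_b)\le\sum_bf(y_b)\quad\text{for every nonincreasing }f.\tag{6}$$
Then $L_i(y^+)\ge L_i(y)-i\rho$ for every $i$. If some row of $P$ has entries at least $\eta$ in columns $b$ and $b'$, then
$$\Lambda(y^+)-\Lambda(y)\ge\tfrac\eta2|y_b-y_{b'}|-M^2\rho.$$

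*Proof.* We have $L_i(y)=\max_\lambda\{i\lambda-\sum_b(\lambda-y_b)_+\}$. The maximum is attained between the sorted entries $y_{(i)}$ and $y_{(i+1)}$, or at $y_{(M)}$ when $i=M$. For such a $\lambda$, applying (6) to $f=(\lambda-\cdot)_+$ gives
$$L_i(Py)-L_i(y)\ge\sum_a\min\Big\{\sum_bP_{ab}(\lambda-y_b)_+,\ \sum_bP_{ab}(y_b-\lambda)_+\Big\}\ge0.$$
If $[y_{(i)},y_{(i+1)}]$ lies between $y_b$ and $y_{b'}$, take $\lambda$ to be its midpoint. The distinguished row then contributes at least $\eta(y_{(i+1)}-y_{(i)})/2$. Sum over $i$, and use $L_i(y^+)\ge L_i(Py)-i\rho$. ∎

*Proof of Theorem 4.* Let $y$ list the $M$ retained entries in round $k$, and let $y^+$ list the updated entries in the same positions. By (1), these positions receive values only from one another. Their update matrix $P$ is symmetric and stochastic, so (6) holds with equality. Lemma 1 gives
$$\Lambda(y^+)-\Lambda(y)\ge\eta R^k/2-M^2\rho.$$
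Re-pruning can only increase each worker's sorted retained values, so it cannot decrease any $L_i$. Telescoping with $0\le\Lambda\le M^2B$ proves the bound. The last assertion is the case $i=M$, $\rho=0$. ∎

*Proof of Theorem 3(1).* Now let $y$ list all $Nd$ entries, and let $P$ be their update matrix in round $k$. We omit the superscript $k$. By symmetry of $W$, the left side of (6) minus the right side equals
$$\sum_n\sum_{m\sim n}w_{nm}\Big[\sum_{j\in S_n}f(x_{n,j})-\sum_{j\in S_m}f(x_{n,j})\Big].$$
Each bracket is nonpositive, because $|S_n|=|S_m|$ and $S_n$ indexes the largest entries of $x_n$. Define
$$\Gamma^k=\max_{n\sim m}\ \max_{j\in S_m}|x_{m,j}-x_{n,j}|.$$
Lemma 1 and telescoping give $\sum_k\Gamma^k\le2(Nd)^2(B+\rho K)/\eta$.

Along a link, $\theta_n\ge\theta_m-\Gamma^k$, since $n$ has $s$ entries at least this large. Fix $j$ and put $g_n=\max(x_{n,j},\theta_n)$. If $j\in S_m$, then $g_n\ge x_{n,j}\ge g_m-\Gamma^k$. Otherwise, $g_n\ge\theta_n\ge g_m-\Gamma^k$. Following a path and using (3) gives $E^k\le(N-1)\Gamma^k$. ∎

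## Appendix D: Proof of Theorem 3, Part 2

For every ordering $(a,b,c)$ of $\{1,2,3\}$, create the following workers:

- $U(i;a,b)$ for $0\le i\le L$, with budget 2 and $(x_a,x_b,x_c)=(2^{i+1},2^i,0)$.
- $V(i;a,b)$ for $2\le i\le L$, with budget 1 and $(x_a,x_b,x_c)=(0,0,2^{i-1})$.

This gives $12L$ workers. With $\eta=1/200$, add these links:

| Worker | Linked to | Weight |
|---|---|---|
| $U(0;a,b)$ | $U(0;a,c)$ and $U(0;c,b)$ | $\eta$ |
| $U(i;a,b)$, $i\ge1$ | $U(i-1;b,c)$ | $\eta$ |
| $V(i;a,b)$ | $U(i;a,b)$ | $5\eta$ |
| $V(i;a,b)$ | $U(i-2;c,a)$ and $U(i-2;c,b)$ | $30\eta$ |

The link weights at any worker sum to at most $68\eta$. The level-0 workers form a hexagon, so the backbone is a CDS. Neighbors that retain the same unit hold the same value for it.

For a unit $j$ pruned by $n$, define $\pi=\sum_mw_{nm}(x_{m,j}-\theta_n)$, summing over neighbors that retain $j$. We check that $\pi\le5\eta$ in every case.

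- Worker $U(i;a,b)$ with $i\ge2$ receives unit $c$ from $U(i+1;c,a)$ if $i<L$, from $U(i-1;b,c)$, and from $V(i;a,b)$. Thus $\pi\le\eta(3\cdot2^i-2^{i-1}-5\cdot2^{i-1})=0$.
- For $i=1$ and $i=0$, the values are $5\eta$ and $4\eta$.
- For $V(i;a,b)$ and either pruned unit, $\pi\le5\eta(2^{i+1}-2^{i-1})-30\eta\,2^{i-2}=0$.

Let local training add $\rho=1$ to every retained weight in every round. Inductively, the masks never change and every retained weight rises by exactly $1$, so each $\pi$ is constant. Indeed, a pruned entry below $\theta_n$ is mapped below $\theta_n+\pi+68\eta<\theta_n+1$.

Comparing unit $a$ at $U(L;a,b)$ and $U(0;b,a)$ gives $E^k\ge2^{L+1}-1$ for all $k$. Substitute $B=2^{L+1}+K$ in (2) and let $K\to\infty$. This yields $2C\ge2^{L+1}-1$, so $C\ge2^{L-1}$. ∎

## Appendix E: Proof of Theorem 5

### A. Construction

The tree has two sides, joined by a link between their *hubs*. Each hub is also adjacent to two *valves*, one *reservoir* and two *guards*. Each valve has one further neighbor, its *source*. The positive side starts as follows:

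| Worker | Initial model |
|---|---|
| Hub | $(0,0,5)$ |
| Valves | $(6,14,0)$ and $(6,-14,0)$ |
| Sources | $(14+w,0,0)$ |
| Reservoir | $(6,0,0)$ |
| Guards | $(0,20,0)$ and $(0,-20,0)$ |

The negative side is its image under $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$. Perturb every entry independently by less than $\xi=w/100$.

We argue for the positive side. The argument allows arbitrary tie-breaking, so its mirror image applies to the negative side.

Let $\theta$ be the hub's initial third entry. For a given valve, let $\Theta$ be the magnitude of its initial second entry. Write $v$ and $u$ for the first entries of that valve and its source, and put $\bar u=14+1.01w<14.2$.

A hub *speaks* when it retains unit 1, and is *silent* otherwise. A valve is *open* when it retains unit 1, and *closed* otherwise.

### B. Invariants

The following hold in every round:

1) At the hub, $-\theta<x_1\le12$, $|x_2|<\theta$ and $x_3=\theta$.
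2) At the reservoir, $\theta<x_1\le12$ and $|x_2|,|x_3|\le\theta$.
3) We have $0<v\le u$ and $\Theta<u\le\bar u$. At the valve, $x_2$ is constant and $|x_3|\le\theta$. At the source, $|x_2|,|x_3|\le\Theta$.
4) At each guard, $x_2$ is constant and $|x_1|,|x_3|\le12$.

They hold initially. Assume they hold on both sides through round $k$. Then sources and reservoirs send unit 1, and the positive guards send unit 2. A positive valve sends unit 2, or unit 1 with $v\ge\Theta$. The positive hub sends unit 3, or unit 1 with a value in $[\theta,12]$. The negative hub sends unit 2, or unit 1 with a negative value of magnitude at most $12$.

All assertions in 2)–4), except $v\le u$, now follow by convexity and positivity of the self-weights. The hub's third entry is constant because no neighbor sends it.

If the hub speaks, then
$$v^{k+1}\le(1-w)\bar u+12w\le14-0.99w<\Theta.\tag{7}$$
So *both valves are closed in the round after their hub speaks*. If the hub is silent, $u-v$ is multiplied by $1-w$ or $1-2w$. In either case $v\le u$ is preserved.

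Each updated hub entry is strictly increasing in its old value, so we can check the bounds at their endpoints:

- At $x_2=\theta$, the increment is at most $w(14-3\theta+5\xi)<0$.
- At $x_2=-\theta$, it is at least $w(3\theta-14-3\xi)>0$.
- At $x_1=-\theta$, it is at least $w(3\theta-12)>0$.

It remains to show $x_1^{k+1}\le12$ at the hub. This is immediate if both valves are closed in round $k$. Otherwise $k\ge1$, and (7) shows that the hub was silent in round $k-1$. Hence $x_1^{k-1}\le5.1$.

The valves and the reservoir have total weight at most $3/7$. Thus, for $z\in[0,14.2]$, a bound $x_1\le z$ gives the bound $z+\frac37(14.2-z)$ in the next round. Applying this twice gives $x_1^k\le9$ and $x_1^{k+1}<12$. The invariants follow.

### C. Conflicts Recur

Call a round a *conflict* if both hubs speak. In such a round $R^k\ge9$. Divide time into phases numbered $0,1,\dots$, each ending with its first conflict. At this point we allow a phase to be infinite.

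If a hub speaks and the other is silent, it speaks again in the next round. Indeed, all values it averages are at least $\theta$, and the reservoir's value exceeds $\theta$. So within a phase, each hub is silent for an initial segment and then speaks until the phase ends. In particular, some hub is silent in every round of the phase except its final conflict.

Consider the gap $g=u-\Theta$ of any source during one phase. While its hub is silent, the valve is closed for an initial segment and then stays open. The gap is constant while the valve is closed. While it is open, $u+v$ is constant and $u\ge v\ge\Theta$, so the gap keeps at least half its value.

Once the hub speaks, (7) allows at most one more open round in the phase. That round multiplies the gap by at least $1-w\ge1/2$. Hence phase $i$ starts with
$$g\ge0.98\,w\,4^{-i}.$$

Now consider the hub that stays silent in phase $i$. While one of its valves is closed, $u-v\le15$ shrinks by the factor $1-w$ per round. The valve is open once $u-v<g$. Both valves therefore open within
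$$1+w^{-1}\ln\big(16\cdot4^i/w\big)$$
rounds, and they stay open while the hub is silent.

From then on, the hub's first entry increases in each silent round by at least
$$w\big[2(14-\xi-\theta)-(12+\theta)\big]\ge w/2.$$
It starts above $-\theta$, so it exceeds $\theta$ within $22/w$ further rounds, which forces the hub to speak.

Thus phase $i$ is finite and lasts at most $C_w(i+1)$ rounds, where $C_w$ depends only on $w$. The first $K$ rounds therefore contain at least $\lfloor\sqrt{K/C_w}\rfloor$ conflicts.

Finally, consider any conflict. If a positive valve is open, its first entry falls by at least $0.98w$, by (7). If both are closed, the sum of the first entries of the positive hub and its reservoir falls by at least $9w$. Changes of a fixed size thus occur infinitely often, and the models do not converge. ∎
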